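# Relaxation in greedy approximation and the Monte Carlo method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $X$-greedy algorithms with relaxation to approximation by averages of $m$ independent, identically distributed multiples of dictionary elements. In $L_p$, $2\le p<\infty$, for every dictionary, every function and every $m$, the greedy error is at most 50 times the $p$th mean error of the best sampling distribution. The algorithms do not know this distribution. Using a new modulus of smoothness, we characterize the infinite-dimensional Banach spaces in which the algorithm with relaxation $1/m$ matches the best mean sampling error up to a constant. They include $L_p$ and the Schatten classes with $2\le p<\infty$. In these spaces the Chebyshev version of the algorithm comes within a factor 2 of best $K$-term approximation in $O(K)$ iterations, provided the dictionary is a system of random unconditional convergence. This covers every unconditional basis of $L_p$, $2\le p<\infty$, including the multivariate Haar basis.

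## 1. Introduction

Throughout, $X$ is a real Banach space and $\mathcal D$ is a dictionary, that is, a symmetric subset of the unit ball with dense span. Put
$$\mathcal C:=\{\lambda g:\ \lambda\in\mathbb R,\ g\in\mathcal D\}.$$
The distance from $f$ to the sums of $m$ elements of $\mathcal C$ is denoted by $\sigma_m(f,\mathcal D)$. For $x\ne0$, $F_x$ is a functional of norm one with $F_x(x)=\|x\|$.

We consider three algorithms. Each starts from $G_0:=0$, and its residuals are $f_m:=f-G_m$. The first two come from Temlyakov's paper [T1].

**$X$-Greedy Algorithm with Relaxation $1/m$ (XGAR).** Set $G_m:=(1-1/m)G_{m-1}+h_m$, where $h_m\in\mathcal C$ is chosen to minimize $\|f-G_m\|$.

**$X$-Greedy Algorithm with Free Relaxation (XGAFR).** Set $G_m:=(1-w_m)G_{m-1}+\lambda_m\varphi_m$, where $w_m,\lambda_m\in\mathbb R$ and $\varphi_m\in\mathcal D$ are chosen to minimize $\|f-G_m\|$.

**$X$-Chebyshev Greedy Algorithm (XCGA).** Choose $\varphi_m$ by the rule of the XGAFR. Then let $G_m$ be a best approximant to $f$ from $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.

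We assume that the minima are attained. The upper bounds below hold for every choice of minimizers.

Suppose that the modulus of smoothness of $X$ satisfies $\rho(u)=O(u^2)$. For the XGAFR, and for relaxation $2/(m+2)$, it is proved in [T1] that
$$\|f_m\|\le C(X)\inf\{\|f-h\|+Am^{-1/2}:\ A>0,\ h/A\in\overline{\operatorname{conv}}\,\mathcal D\}.\tag{1.1}$$
The right side is a $K$-functional. It is also what one gets by sampling dictionary elements at random and bounding the sampling error by its worst case. We compare the greedy error with the sampling error itself. Define
$$\mu_m^{(s)}(f,\mathcal D):=\inf_\xi\Big(\mathbb E\Big\|f-\frac{\xi_1+\dots+\xi_m}m\Big\|^s\Big)^{1/s},\qquad \mu_m:=\mu_m^{(1)}.$$
Here $\xi$ runs over all random vectors with finitely many values in $\mathcal C$, and the $\xi_i$ are independent copies of $\xi$. The distribution may be biased and may depend on $f$, $\mathcal D$ and $m$. In particular, importance sampling and truncation are allowed.

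**Theorem 1.1.** *Let $X=L_p$, $2\le p<\infty$, over any measure space. For all $\mathcal D$, $f$ and $m\ge1$, each of the three algorithms satisfies*
$$\|f_m\|_p\le 50\,\mu_m^{(p)}(f,\mathcal D).$$

The usual modulus of smoothness does not determine whether an inequality of this kind holds. To define one that does, let $\varepsilon_i$ be independent random signs. For a finite family $z=(z_1,\dots,z_n)$ put
$$R(z):=\Big(\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|^2\Big)^{1/2},\qquad \Delta(x,y):=\frac{\|x+y\|+\|x-y\|}2-\|x\|.$$
The *summing modulus of smoothness* is
$$\rho^*(u):=\sup\Big\{\sum_{i=1}^n\Delta(x,z_i):\ \|x\|=1,\ n\ge1,\ R(z)\le u\Big\}.$$
Restricting to $n=1$ gives $\rho(u)$. We say that $X$ has *property* (S) with constant $\gamma\ge1$ if
$$\rho^*(u)\le\gamma u^2\qquad\text{for }0\le u\le\gamma^{-1/2}.$$
Such a $\gamma$ exists exactly when $\rho^*(u)=O(u^2)$ as $u\to0$. We show that $L_p$ and the Schatten class $S_p$ have this property for $2\le p<\infty$.

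**Theorem 1.2.** (a) *Let $X$ have property* (S). *For all $\mathcal D$, $f$ and $m\ge1$, each of the three algorithms satisfies*
$$\|f_m\|\le(1+16\sqrt\gamma)\,\mu_m(f,\mathcal D).\tag{1.2}$$
*Moreover, for all $c_i\in\mathbb R$ and $g_i\in\mathcal D$, with repetitions allowed,*
$$\|f_m\|\le\Big\|f-\sum_{i=1}^mc_ig_i\Big\|+6\sqrt\gamma\,R(c_1g_1,\dots,c_mg_m).\tag{1.3}$$

(b) *Conversely, let $\dim X=\infty$. Suppose that for some $B$ every realization of the XGAR satisfies $\|f_m\|\le B\mu_m(f,\mathcal D)$ for all $\mathcal D$, $f$ and $m$. Then $X$ has property* (S).

Property (S) also gives a Lebesgue-type inequality with a linear number of iterations. A system $\{\psi_i\}$ is said to be of *random unconditional convergence* (RUC, see [BKPS]) with constant $U\ge1$ if
$$R\big((c_i\psi_i)_{i\in\Lambda}\big)\le U\Big\|\sum_{i\in\Lambda}c_i\psi_i\Big\|\tag{1.4}$$
for all finite $\Lambda$ and all coefficients.

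**Theorem 1.3.** *There is an absolute constant $C_0$ with the following property. Let $X$ have property* (S), *let $\mathcal D=\{\pm\psi_i\}$, and put $N:=\lceil C_0\gamma U^2\rceil K$. If* (1.4) *holds whenever $|\Lambda|\le N+K$, then for every $f\in X$ the XCGA satisfies*
$$\|f_N\|\le2\sigma_K(f,\mathcal D).$$

Theorems 1.1 and 1.2(a) are proved in Section 2, and Theorem 1.2(b) in Section 3. Section 4 treats best $m$-term approximation. Section 5 shows that Theorem 1.1 fails for the standard dual greedy algorithms when $p>2$, and for all deterministic ranking rules when $p<2$. Earlier work is discussed in Section 6.

## 2. Rate of convergence of the relaxed $X$-greedy algorithms

The quantity $R$ is a norm on $X^n$, and it does not increase when terms are deleted. It satisfies $\sum_iF(z_i)^2\le R(z)^2$ whenever $\|F\|\le1$. We also use Kahane's inequality $R(z)\le\sqrt2\,\mathbb E\|\sum\varepsilon_iz_i\|$ (see [LO]).

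Put $S_k:=kf_k$. At step $k$, each algorithm does at least as well as the approximant $(1-1/k)G_{k-1}+h/k$. Therefore
$$S_0=0,\qquad\|S_k\|\le\|S_{k-1}+f-h\|\quad\text{for all }h\in\mathcal C.\tag{2.1}$$
No other property of the algorithms is used in this section.

**Lemma 2.1.** *Let $X$ have property* (S). *If $x\ne0$ and $\|x\|\ge\sqrt\gamma R(z)$, then*
$$\sum_i\big(\|x+z_i\|-\|x\|\big)\le\sum_iF_x(z_i)+\frac{2\gamma R(z)^2}{\|x\|}.$$

*Proof.* Since $\|x\pm y\|\ge\|x\|\pm F_x(y)$, we have
$$F_x(y)\le\|x+y\|-\|x\|\le F_x(y)+2\Delta(x,y).\tag{2.2}$$
Sum over $y=z_i$ and use $\sum_i\Delta(x,z_i)\le\|x\|\rho^*(R(z)/\|x\|)$. ∎

*Proof of Theorem 1.2(a).* Take $h_1,\dots,h_m\in\mathcal C$ with mean $\bar h$. Put
$$z_i:=\bar h-h_i,\qquad t:=\sqrt{2\gamma}\,R(z).$$
We claim that for all $x\in X$
$$\frac1m\sum_i\|x+z_i\|\le\max(\|x\|,t)+\frac tm.\tag{2.3}$$
This is trivial if $t=0$. If $\|x\|\ge t>0$, it follows from Lemma 2.1, because $\sum z_i=0$. The left side is convex in $x$, so the bound extends from the sphere of radius $t$ to the ball.

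Averaging (2.1) over $h=h_i$ and applying (2.3), we get
$$\max(\|S_k\|,t)\le\max(\|S_{k-1}\|,t)+\|f-\bar h\|+t/m.$$
After $m$ steps this gives
$$\|f_m\|\le\|f-\bar h\|+\sqrt{8\gamma}\,R(z)/m.\tag{2.4}$$

A family $y_1,\dots,y_m$ with mean $\bar y$ satisfies $\sqrt m\|\bar y\|\le R(y)$, by the Cauchy–Schwarz inequality applied to the numbers $F_{\bar y}(y_i)$. Hence $R((y_i-\bar y)_i)\le2R(y)$. Thus (2.4) implies, for every $v\in X$,
$$\|f_m\|\le\|f-\bar h\|+\sqrt{32\gamma}\,R((h_i-v)_i)/m.\tag{2.5}$$
The choice $v=0$, $h_i=mc_ig_i$ proves (1.3).

Now take $h_i=\xi_i$ and $v=\mathbb E\xi$. Let $\xi_i'$ be further independent copies of $\xi$. By the inequalities of Kahane and Jensen, and the symmetry of $\xi_i-\xi_i'$,
$$\mathbb E R((\xi_i-v)_i)\le\sqrt2\,\mathbb E\Big\|\sum_i(\xi_i-\xi_i')\Big\|\le2\sqrt2\,m\,\mathbb E\|f-\bar\xi\|.$$
Taking expectations in (2.5) proves (1.2). ∎

**Lemma 2.2.** *For $2\le p<\infty$ the space $L_p$ has property* (S) *with $\gamma=p^2$.*

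*Proof.* Let $\|x\|_p=1$, $s:=(\sum z_i^2)^{1/2}$ and $Q:=\|s\|_p$. The triangle inequality in $L_{p/2}$ gives $Q\le R(z)$. Since $a-1\le(a^p-1)/p$ for $a\ge0$,
$$\Delta(x,y)\le\frac1p\Big(\frac{\|x+y\|^p+\|x-y\|^p}2-1\Big).\tag{2.6}$$
Taylor's formula, the bound $|z_i|\le s$ and Hölder's inequality now give
$$\sum_i\Delta(x,z_i)\le\frac{p-1}2\int s^2(|x|+s)^{p-2}\le\frac{p-1}2Q^2(1+Q)^{p-2}.$$
For $Q\le1/p$ this is at most $p^2Q^2$. ∎

This proof allows $Q$ in place of $R$ in Lemma 2.1 and in (2.4). Centering a family does not increase $Q$. So in $L_p$, $2\le p<\infty$, we have for every dictionary
$$\|f_m\|_p\le\Big\|f-\sum_{i=1}^mc_ig_i\Big\|_p+3p\,\Big\|\Big(\sum_{i=1}^mc_i^2g_i^2\Big)^{1/2}\Big\|_p.$$

**Lemma 2.3.** *For $2\le p<\infty$ the Schatten class $S_p$ has property* (S).

*Proof.* By density it suffices to consider square matrices, with bounds independent of their size. Write $\rho_p^*$ for the modulus of $S_p$. We show that $\rho_p^*(u)/u^2$ is bounded on bounded intervals. Let $\|x\|=1$ and $R(z)\le u$.

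First let $2\le p\le4$. Using the isometry $x\mapsto2^{-1/p}\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$, we may assume that all matrices are Hermitian. As before, $s:=(\sum z_i^2)^{1/2}$ satisfies $\|s\|_p\le u$.

Let $y=x+tz_i$, $|t|\le1$, have eigenvalues $\lambda_j$. In an eigenbasis of $y$, the Daleckii–Krein formula [Bh, Chapter V] gives
$$\frac{d^2}{dt^2}\operatorname{tr}|y|^p=\sum_{j,k}d_{jk}|(z_i)_{jk}|^2,$$
where $d_{jk}$ is the divided difference of $p|\lambda|^{p-2}\lambda$ at $\lambda_j,\lambda_k$. We have $d_{jk}\le p(p-1)(|\lambda_j|^{p-2}+|\lambda_k|^{p-2})$. Hence the second derivative is at most $2p(p-1)\operatorname{tr}(|y|^{p-2}z_i^2)$.

Next, $y^2\le A:=2x^2+2s^2$, and the power $(p-2)/2\in[0,1]$ is operator monotone. By (2.6) and Hölder's inequality,
$$\sum_i\Delta(x,z_i)\le(p-1)\operatorname{tr}\big(A^{(p-2)/2}s^2\big)\le(p-1)(2+2u^2)^{(p-2)/2}u^2.$$

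It remains to pass from $p$ to $2p$. For $x,z_i\in S_{2p}$ put
$$y:=x^*x,\qquad v_i:=z_i^*z_i,\qquad w_i:=x^*z_i+z_i^*x.$$
In $S_p$ we have $\|y\|=1$, $R(w)\le2u$ and $\|\sum v_i\|\le u^2$. Since the $v_i$ are positive, also $R(v)\le2u^2$. By (2.2),
$$\|x\pm z_i\|_{2p}-1\le\tfrac12\big(\|y+v_i\pm w_i\|_p-1\big)\le\tfrac12F_y(v_i\pm w_i)+\Delta(y,v_i\pm w_i).$$
Averaging over the sign and summing over $i$ gives
$$\rho^*_{2p}(u)\le u^2/2+\rho^*_p(2u+2u^2).\qquad∎$$

To get a constant independent of $p$ we use the following case of Latała's theorem [L, Theorem 2]. Let $\eta_1,\dots,\eta_m$ be independent copies of a nonzero symmetric real random variable $\eta\in L_p$, where $p\ge2$. Then
$$\mathbb E|1+\eta/t|^p\le e^{p/m}\quad\text{for}\quad t:=c_0\Big(\mathbb E\Big|\sum_i\eta_i\Big|^p\Big)^{1/p},\quad c_0:=\frac{2e^2}{e-1}.\tag{2.7}$$

*Proof of Theorem 1.1.* We first show that for $\eta$ and $t$ as in (2.7),
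$$u(a):=\mathbb E|a+\eta|^p-|a|^p\le(e^{p/m}-1)(|a|^p+t^p),\qquad a\in\mathbb R.\tag{2.8}$$
We may take $a\ge0$. The function $\lambda\mapsto\mathbb E|1+\lambda\eta|^p$ is even and convex. So (2.7) gives $u(a)\le(e^{p/m}-1)a^p$ for $a\ge t$.

For $a\le t$ it is enough to check that $u$ is nondecreasing. Let $J(a):=|a|^{p-2}a$. For $a,b\ge0$ we have $|a+b|\ge|a-b|$, so $J(a+b)+J(a-b)$ is nondecreasing in $b$. Hence $u'(a)=p(\mathbb EJ(a+\eta)-J(a))\ge0$. This proves (2.8). It also holds trivially for $\eta=0$, $t=0$.

Now fix $\xi$, and put
$$\mu:=(\mathbb E\|f-\bar\xi\|_p^p)^{1/p},\qquad b:=f-\mathbb E\xi,\qquad\eta:=\xi'-\xi,$$
where $\xi'$ is an independent copy of $\xi$. Then $\|b\|_p\le\mu$. At each point $\omega$ of the measure space, define $t(\omega)$ from $\eta(\omega)$ as in (2.7). By Fubini's theorem, $T:=\|t\|_p\le2c_0m\mu$.

Jensen's inequality and integration of (2.8) give, for every $x\in L_p$,
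$$\mathbb E\|x+\mathbb E\xi-\xi\|_p^p+T^p\le\mathbb E\|x+\eta\|_p^p+T^p\le e^{p/m}(\|x\|_p^p+T^p).$$
Take $x=S_{k-1}$, and use in (2.1) a value $h$ of $\xi$ that minimizes $\|x+\mathbb E\xi-h\|_p$. For $W_k:=(\|S_k\|_p^p+T^p)^{1/p}$ we obtain
$$W_k\le\|b\|_p+e^{1/m}W_{k-1},\qquad W_0=T.$$
Thus $m\|f_m\|_p\le W_m\le e(2c_0+1)m\mu\le50m\mu$. ∎

The algorithms do not depend on the normalization of the dictionary elements. So Theorem 1.1 has the following consequence for the uniform norm.

**Corollary 2.1.** *Let $\mathcal D$ be a dictionary in $\ell_\infty^n$, and put $p:=\max(2,\ln n)$. Run any of the three algorithms in the norm of $\ell_p^n$. Then $\|f_m\|_\infty\le50e\,\mu_m^{(p)}(f,\mathcal D)$, where the sampling error is measured in $\ell_\infty^n$.*

## 3. Necessity of the smoothness condition

In this section $X$ satisfies the assumptions of Theorem 1.2(b), with $B\ge1$. We begin with a dictionary on which the XGAR stalls.

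**Lemma 3.1.** *Let $\|x\|=1$. Let $\zeta_1,\dots,\zeta_m$ be independent copies of a random vector $\zeta$ that takes finitely many values, all of norm one. Then*
$$\mathbb E\|\zeta_1+\dots+\zeta_m-(m-1)x\|\ge1/B.$$

*Proof.* Let $y_j$ be the values of $\zeta$. Since $\dim X=\infty$, there is a unit vector $e$ annihilated by $F_x$ and by all $F_{y_j}$. Fix $\tau\in(0,1)$ and put
$$M:=3+9/\tau,\qquad w_j:=(1+\tau)y_j-x,\qquad f:=Me+x/m.$$
Note that $\|w_j\|\le3$. Let $\mathcal D$ consist of $\pm e$, the normalizations of $\pm(Me-w_j)$, and the unit vectors of $\ker F_e$. This is a dictionary. We claim that
$$\|x+Me-h\|\ge1\qquad\text{for all }h\in\mathcal C.\tag{3.1}$$
If $h$ is a multiple of $e$, apply $F_x$. If $h\in\ker F_e$, apply $F_e$. If $h=\lambda(Me-w_j)$, then
$$x+Me-h=(1+\tau)y_j+(1-\lambda)(Me-w_j).$$
For $|1-\lambda|\le\tau/3$, apply $F_{y_j}$. For the remaining $\lambda$ the norm is at least $\tau(M-3)/3-2=1$. This proves (3.1).

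By the triangle inequality, for $1\le k\le m$,
$$\|(k/m)x+Me-h\|\ge k/m,$$
with equality for $h=Me$. If $k=1$ or $G_{k-1}=Me$, the left side equals $k\|f-(1-1/k)G_{k-1}-h/k\|$. So $G_1=\dots=G_m=Me$ is a realization of the XGAR, and $\|f_m\|=1/m$.

On the other hand, $\xi:=Me+x-(1+\tau)\zeta$ takes values in $\mathcal C$. Hence
$$\mu_m(f,\mathcal D)\le\mathbb E\|\bar\zeta-(1-1/m)x\|+\tau.$$
Apply the assumed inequality and let $\tau\to0$. ∎

Let $\theta$ be the sum of a Poisson number, with mean 3, of independent random signs. Put $P(z):=\mathbb E\|\sum\theta_iz_i\|$, where the $\theta_i$ are independent copies of $\theta$.

**Lemma 3.2.** *Let $u_0:=(25B)^{-2}$. If $\|x\|=1$, $R(z)\le u_0$ and $P(z)\le u_0$, then $\sum_{i=1}^n\Delta(x,z_i)<1$.*

*Proof.* Write $\Delta_i:=\Delta(x,z_i)$, and suppose that $d:=\sum\Delta_i\ge1$. We have $\Delta_i\le\|z_i\|\le u_0$, so $a_i^\pm:=\|x\pm z_i\|\in[1/2,3/2]$.

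Put $m:=4n$. Draw the outcome $(i,\pm)$ with probability $a_i^\pm/(2md)$, and in that case set $\zeta:=(x\pm z_i)/a_i^\pm$. With the remaining probability set $\zeta:=x$. Then
$$\mathbb E\zeta-x=\frac1{2md}\sum_{i,\pm}(x\pm z_i-a_i^\pm x)=-\frac xm.$$
Repeat the draw independently. If the $l$th outcome is $(i,\pm)$, put $Z_l:=z_i$ and $\alpha_l:=a_i^\pm-1$. Otherwise put $Z_l:=0$ and $\alpha_l:=0$. Thus
$$\zeta_l-x=(\pm Z_l-\alpha_lx)/(1+\alpha_l).$$
Lemma 3.1, symmetrization and the contraction principle give
$$\frac1B\le\mathbb E\Big\|\sum_{l\le m}(\zeta_l-\mathbb E\zeta)\Big\|\le4\,\mathbb E\Big\|\sum_{l\le m}\varepsilon_lZ_l\Big\|+4\,\mathbb E\Big|\sum_{l\le m}\varepsilon_l\alpha_l\Big|.\tag{3.2}$$

By (2.2), $(a_i^\pm-1)^2\le2F_x(z_i)^2+8u_0\Delta_i$. So the second moment of the scalar sum is at most
$$\frac3{4d}\sum_{i,\pm}(a_i^\pm-1)^2\le\frac3{4d}(4u_0^2+16u_0d)\le16u_0.$$

For the vector sum put $V_k:=\sum_{l\le k}\varepsilon_lZ_l$. Then $\mathbb E\|V_k\|$ is nondecreasing in $k$. Let $\nu$ be an independent Poisson variable with mean $2m$. Chebyshev's inequality gives $\mathbb P(\nu\ge m)\ge1/2$, so $\mathbb E\|V_m\|\le2\mathbb E\|V_\nu\|$.

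We can write $V_\nu=\sum\theta_i'z_i$ with independent $\theta_i'$. Each $\theta_i'$ is the sum of a Poisson number of signs, with mean $2(1+\Delta_i)/d\le3$. Adding independent symmetric terms does not decrease the expected norm, so $\mathbb E\|V_\nu\|\le P(z)$.

Now (3.2) gives $1/B\le8u_0+16\sqrt{u_0}\le24/(25B)$, a contradiction. ∎

We need a theorem of Maurey and Pisier ([MP]; see [LT, Proposition 9.14]). Suppose that $X$ has finite cotype, as every uniformly smooth space does. Then there are $s,C<\infty$, depending only on $X$, such that
$$\Big(\mathbb E\Big\|\sum_i\vartheta_iz_i\Big\|^2\Big)^{1/2}\le C\|\vartheta_1\|_{L_s}R(z)\tag{3.3}$$
for all independent, identically distributed, symmetric real random variables $\vartheta_i$.

*Proof of Theorem 1.2(b).* For a family of $n$ copies of one vector $y$, both $R$ and $P$ are at most $\sqrt{3n}\|y\|$. Lemma 3.2 gives $\rho(u_0/\sqrt{3n})\le1/n$. Hence $X$ is uniformly smooth, and (3.3) applies.

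Now take any family $z$ and repeat each of its terms $k$ times. The values of $R$ and $P$ for the new family are moments of sums $\sum\vartheta_iz_i$. Here $\vartheta_i$ is a sum of $k$ independent signs or of $k$ independent copies of $\theta$. In both cases $\|\vartheta_1\|_{L_s}\le C(s)\sqrt k$ by Khintchine's inequality.

By (3.3), both values are at most $C(X)\sqrt k\,R(z)$. Lemma 3.2 yields
$$\rho^*\big(u_0/(C(X)\sqrt k)\big)\le1/k,\qquad k=1,2,\dots$$
Therefore $\rho^*(u)=O(u^2)$ as $u\to0$. ∎

## 4. Comparison with best $m$-term approximation

Our first result concerns an arbitrary dictionary that contains a good subsystem. The algorithm is not told which subsystem this is.

**Theorem 4.1.** *Let $X$ have property* (S), *let $\Psi\subset\mathcal D$ be an RUC system with constant $U$, and let $0<r<1/2$. Suppose that $\sigma_n(f,\Psi)\le(n+1)^{-r}$ for all $n\ge0$. Then each of the three algorithms, run with $\mathcal D$, satisfies*
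$$\|f_m\|\le C(X,r)\,U\,m^{-r}.$$

*Proof.* Let $s_0:=0$. For $j\ge1$ choose a combination $s_j$ of fewer than $2^j$ elements of $\Psi$ with $\|f-s_j\|\le2^{1-jr}$. The difference $s_j-s_{j-1}$ has at most $2^{j+1}$ terms. By (1.4), their family has $R\le CU2^{-jr}$.

Fix $\beta\in(2r,1)$ and $J\ge0$. For $1\le j\le J$, split each term of $s_j-s_{j-1}$ into $n_j:=\lceil2^{\beta(J-j)}\rceil$ equal parts. By (3.3), this multiplies $R$ by at most $C(X)n_j^{-1/2}$. We have now written $s_J$ as a sum of at most $C_\beta2^J$ elements of $\mathcal C$, with
$$R\le C(X)U\sum_{j\le J}2^{-jr-\beta(J-j)/2}\le C(X,r)U2^{-Jr}.$$
Take the largest $J$ with $C_\beta2^J\le m$, or $J=0$ if there is none. Add zero terms and apply (1.3). ∎

For comparison, let $\Psi$ be the canonical basis of $\ell_p$, $p>2$, and let $\mathcal D=\pm\Psi$. The element $f=(k^{-r-1/p})_{k\ge1}$ has $\sigma_m\asymp m^{-r}$. The right side of (1.1) has the larger order $m^{-rp/(2p-2)}$.

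*Proof of Theorem 1.3.* Put $c:=(7200\gamma U^2)^{-1}$, $C_1:=\lceil4/c\rceil$ and $N:=C_1K$. Take
$$s=\sum_{i\in T}y_i,\qquad y_i=c_i\psi_i\ne0,\qquad|T|\le K,$$
and let $\sigma:=\|f-s\|$. The numbers $e_k:=\|f_k\|$ are nonincreasing. Suppose that $e_N>2\sigma$. We derive a contradiction in three steps.

For $B\subset T$ write $R_B:=R((y_i)_{i\in B})$. Let $T_k$ be the set of indices in $T$ not selected during the first $k$ iterations. Put $F_k:=F_{f_k}$ and $\delta_k:=1-e_{k+1}/e_k$.

**I. One iteration.** Since $X$ is uniformly smooth and $G_k$ is a best approximant, $F_k$ vanishes on the selected elements [T1, Lemma 4.1]. Hence $e_k=F_k(f)\le\sigma+F_k(s)$, and
$$e_k/2\le\sum_{i\in T_k}F_k(y_i),\qquad k\le N.\tag{4.1}$$
In particular, $T_k\ne\emptyset$.

The element $s-G_k$ has at most $N+K$ terms. They include $y_i$ for every $i\in T_k$. By (1.4),
$$R_{T_k}\le U(e_k+\sigma)<2Ue_k,\qquad k\le N.\tag{4.2}$$

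Let $\emptyset\ne B\subset T$, $k<N$ and $0<v\le\gamma^{-1/2}$. Apply Lemma 2.1 with $x=f_k$ and $z_i=-ve_ky_i/R_B$, $i\in B$. The greedy rule gives $\|f_k+z_i\|\ge e_{k+1}$, so
$$\sum_{i\in B}F_k(y_i)\le R_B\big(|B|\delta_k/v+2\gamma v\big).$$
Choose $v=\gamma^{-1/2}\min(1,\sqrt{|B|\delta_k})$, or let $v\to0$ if $\delta_k=0$. With $\omega(t):=\max(\sqrt t,t)$ we get
$$\sum_{i\in B}F_k(y_i)\le3\sqrt\gamma\,R_B\,\omega(|B|\delta_k).\tag{4.3}$$

**II. One phase.** Fix $k_0\le N$. For $j\ge0$ put
$$\tau_j:=\min\{R_{T_{k_0}\setminus A}:\ A\subset T_{k_0},\ |A|<2^j\},$$
and let $A_j$ attain the minimum. Then $A_0=\emptyset$, and $A_j=T_{k_0}$ for large $j$. The sets
$$B_j:=A_{j+1}\setminus(A_0\cup\dots\cup A_j)$$
partition $T_{k_0}$. They satisfy $|B_j|\le2^{j+1}$ and $R_{B_j}\le\tau_j$.

Choose $l$ so that $M:=\max_j4^j\tau_j=4^l\tau_l$. Since $\tau_l>0$, we have $2^l\le|T_{k_0}|$.

Let $k_0\le k<N$. Let $J$ be the least integer, possibly negative, with $4^{-J}M\le2Ue_k$. By (4.2) and the definition of $M$,
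$$R_{B_j\cap T_k}\le2Ue_k\min(1,4^{J-j}).$$
Apply (4.3) to the sets $B_j\cap T_k$ and insert the result in (4.1):
$$\frac12\le6\sqrt\gamma\,U\,\omega(2^{J+1}\delta_k)\Big(\sum_{i\le0}2^{i/2}+\sum_{i>0}2^{-i}\Big)\le30\sqrt\gamma\,U\,\omega(2^{J+1}\delta_k).$$
Thus $\delta_k\ge c2^{-J}$. By the minimality of $J$, this gives $\delta_k\ge c\sqrt{Ue_k/(2M)}$. It follows that
$$e_{k+1}^{-1/2}\ge e_k^{-1/2}(1+\delta_k/2)\ge e_k^{-1/2}+c\sqrt{U/(8M)}.$$

Put $n:=C_12^l$. If $k_0+n\le N$, summation gives
$$e_{k_0+n}\le\frac{8M}{Uc^2n^2}\le\frac{\tau_l}{2U}.$$
By (4.2), $R_{T_{k_0+n}}<\tau_l$. By the definition of $\tau_l$, at least $2^l$ indices of $T_{k_0}$ were selected during these $n$ iterations.

**III. Counting.** The inequality $k_0\le C_1(|T|-|T_{k_0}|)$ holds for $k_0=0$. Whenever it holds, we have $k_0+n\le C_1|T|\le N$, because $2^l\le|T_{k_0}|$. By step II it then holds at time $k_0+n$, and $T_{k_0+n}$ is strictly smaller than $T_{k_0}$. We obtain an infinite strictly decreasing sequence of subsets of $T$, which is impossible.

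Hence $e_N\le2\sigma$. Taking the infimum over $s$ completes the proof. ∎

For $2\le p<\infty$, Theorem 1.3 applies to the following systems.

1. Every unconditional basis of $L_p$, in particular the tensor product Haar basis of $L_p([0,1]^d)$. Here (1.4) is immediate.
2. The trigonometric system in $L_p$. Khintchine's inequality gives $R\le C\sqrt p\,\|\sum c_i\psi_i\|_2\le C\sqrt p\,\|\sum c_i\psi_i\|_p$.
3. The matrix units in real $S_p$. For the entries of a matrix $a$, the squares of the two square functions are the diagonals of $a^*a$ and $aa^*$. Taking the diagonal is a contraction on $S_{p/2}$. So the noncommutative Khintchine inequality (see [PX]) gives (1.4).

The theorem also applies to redundant dictionaries, since (1.4) is required only for sets of size at most $N+K$.

## 5. Some remarks

Property (S) is strictly stronger than $\rho(u)=O(u^2)$. For $p>2$, the space $\mathbb R\oplus_2\ell_p$ has a quadratic modulus of smoothness. Take $x=(1,0)$ and $z_i=(0,un^{-1/p}e_i)$, $i\le n$, where $e_i$ is the canonical basis. Then $R(z)=u$, while
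$$\sum_i\Delta(x,z_i)=n\big(\sqrt{1+u^2n^{-2/p}}-1\big)\to\infty.$$

Next we consider two dual algorithms from [T1]: the Weak Chebyshev Greedy Algorithm (WCGA) and the Weak Greedy Algorithm with Free Relaxation (WGAFR). With weakness parameter 1, both choose $\varphi_m$ to maximize $F_{f_{m-1}}$ over $\mathcal D$. They then take a best approximant from the span of all selected elements, or from $\{(1-w)G_{m-1}+\lambda\varphi_m:w\in\mathbb R,\ \lambda\ge0\}$, respectively. In a smooth space both satisfy $F_{f_m}(G_m)=0$.

**Proposition 5.1.** *Let $2<p<\infty$ and $m\ge1$. There are $f$ and $\mathcal D$ in $L_p[0,3]$ such that $\mu_m^{(p)}(f,\mathcal D)\le m^{-1+1/p}$, while the WCGA and the WGAFR with weakness parameter 1 have $\|f_m\|_p\ge(1+\sqrt m)^{-1}$.*

*Proof.* Let $f$ be the indicator of $[0,1]$. Let $r_j$ be the Rademacher functions on $[1,2]$, and let $v_j$ be disjointly supported unit vectors on $[2,3]$. Put $a:=(1+\sqrt m)^{-1}$ and
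$$\mathcal D:=\{\pm(f+r_j)/2\}\cup\{\pm(f+v_j)/4\}\cup\{g:\|g\|_p\le a/4\}.$$
Sample uniformly from $f+v_1,\dots,f+v_n$ and let $n\to\infty$. This gives the bound for $\mu_m^{(p)}$.

For a sum with at most $m$ terms,
$$\Big\|f-\sum c_j(f+r_j)\Big\|_p\ge\max\Big(\Big|1-\sum c_j\Big|,\Big(\sum c_j^2\Big)^{1/2}\Big)\ge a.$$
Suppose that the first $k<m$ selected elements belong to the first family. Then $F_{f_k}$ vanishes on every $v_j$ and on every unused $r_j$. Also $F_{f_k}(f)=\|f_k\|_p\ge a$. So an unused element $(f+r_j)/2$ has a larger value than every element of the other two families. By induction, the first $m$ selected elements all belong to the first family. ∎

For $p<2$ a different greedy rule does not help. Call an algorithm a *ranking algorithm* if at each step it selects the first element of $\mathcal D$ in some linear ordering of $X$. The ordering may depend in any way on $f$ and on the elements already selected. The approximant must lie in the span of the selected elements. With a fixed rule for ties, this includes all the algorithms above.

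**Proposition 5.2.** *Let $1\le p\le2$. For every ranking algorithm in $\ell_p^{m+2}$ there are $f$ and a finite dictionary $\mathcal D$ with*
$$\|f_m\|_p\ge(m+1)^{-1+1/p},\qquad\mu_m^{(2)}(f,\mathcal D)\le m^{-1/2},\qquad\sigma_2(f,\mathcal D)=0.$$

*Proof.* Let $e_0,\dots,e_{m+1}$ be the canonical basis, and let $f:=e_0$. Start the algorithm on the set of all $\pm(e_0\pm e_j)/2$, $j\ge1$. Whenever it selects $\pm(e_0+\theta_je_j)/2$, delete $\pm(e_0-\theta_je_j)/2$ from the set.

Let $\mathcal D$ be what remains after $m$ steps. It contains all selected elements, so the algorithm makes the same choices on $\mathcal D$. The functional $e_0^*-\sum\theta_je_j^*$, summed over the indices used, annihilates the selected elements. This gives the lower bound.

Some index $j$ was never used, so both $e_0+e_j$ and $e_0-e_j$ lie in $\mathcal C$. Thus $\mathcal D$ spans the space and $\sigma_2(f,\mathcal D)=0$. Sampling these two vectors with equal probabilities gives the bound for $\mu_m^{(2)}$. ∎

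The case $p=2$ shows that Theorem 4.1 does not extend to $r>1/2$.

## 6. Discussion

Relaxed greedy algorithms were developed as a constructive substitute for Maurey's sampling argument [P]. Jones [J] and Barron [B] treated Hilbert spaces. The idea of bounding a greedy step by the average over a random step, used in Section 2, goes back to their work. Banach space versions are in [DGDS], [T1] and [I]. Their bounds involve the modulus of smoothness and a multiple of the convex hull. For the worst-case sharpness of Maurey's exponent, see [IK].

The closest earlier estimate is that of Barron, Cohen, Dahmen and DeVore [BCDD]. In a Hilbert space, for $h/A\in\overline{\operatorname{conv}}\,\mathcal D$, their relaxed algorithm satisfies
$$\|f_m\|^2\le\|f-h\|^2+4(A^2-\|h\|^2)/m.$$
For a normalized dictionary, $A^2-\|h\|^2$ is the variance of a sampling distribution. The Banach space theorems of [T1] retain only $A$. In $L_p$ the sampling error also depends on how the dictionary elements overlap, and Theorem 1.1 retains this information. By Proposition 5.1, the XGAR can then outperform the WCGA by a power of $m$. An $X$-greedy step is, however, usually more expensive than a dual step.

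Young [Y] observed, for packing and covering problems, that randomized rounding can be derandomized without knowing the distribution. Theorem 1.1 is a result of that kind in which one rule competes with all distributions. The computation in Lemma 2.2 is of the type used to prove Rosenthal's inequality [R]. The independence of $p$ in Theorem 1.1 rests on Latała's theorem. The passage from $p$ to $2p$ in Lemma 2.3 is a standard device for noncommutative inequalities, used for example in [PX].

Zhang [Z] proved a Lebesgue-type inequality with $O(K)$ iterations in Hilbert spaces under the restricted isometry property. Temlyakov [T2] extended his method to the WCGA in Banach spaces; see also [DGHKT] and the survey [DT]. Those results compare the norm of a sparse sum with the $\ell_1$ norm of its coefficients. For $2<p<\infty$, the bounds in [T2] require $O(K^{2-2/p})$ iterations for the multivariate Haar basis and $O(K\ln(K+1))$ for the trigonometric system. Thresholding in the $d$-variate Haar basis loses a factor of order $(\ln K)^{(d-1)(1/2-1/p)}$ in the error [W].

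Theorem 1.3 concerns a different selection rule and needs no $\ell_1$ condition. The division of its proof into phases follows Zhang. Summing one-term improvements over a support is familiar from forward selection, see [SSZ]. Property (S) is what allows that sum to be controlled by a Rademacher average.

We have proved the necessity of (S) only for the XGAR in infinite-dimensional spaces. We do not know whether (S) is also necessary for the XGAFR to satisfy an inequality of the form (1.2).
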